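\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\Deg}{Deg}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\St}{St}
\DeclareMathOperator{\Span}{span}

\begin{document}
\title{Rate, Locality, and Decoding of\\ Linear Affine-Invariant Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lifting produces affine-invariant codes that combine a high rate with parity checks of small weight. This work shows that, over fields of a fixed characteristic, no linear affine-invariant code does much better. A code of length $n$ with a check of weight at most $(\log n)^A$, for fixed $A>1$, has dimension at most $n^{1-1/A+o(1)}$, and lifted codes attain this for infinitely many $n$. A code of constant rate has only checks of weight $n^{\Omega(1/\log\log n)}$, which is tight up to a factor $O(\log\log\log n)$ in the exponent. Further, every such code of rate bounded away from one, lifted or not, is shown to be decodable from $n^{\Omega(1/\log\log n)}$ adversarial errors in polynomial time.
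\end{abstract}

\section{Introduction}
Reed-Muller (RM) codes, extended BCH codes, and lifted Reed-Solomon codes are all affine-invariant~\cite{KLP,GKS}. In such a code one parity check of small weight yields checks of the same weight through every pair of positions, and majority logic decoders, local correctors, and local testers are built from these checks~\cite{KS,GKS,HP}. We call the smallest weight of a nonzero check the \emph{locality} of the code. Guo, Kopparty, and Sudan~\cite{GKS} showed that lifted codes, whose checks lie in affine subspaces, can have rate close to one and locality $n^{\varepsilon}$ at length $n$. An affine-invariant code may, however, be defined by a check on an arbitrary set of points. It is therefore natural to ask whether another choice gives much better codes, for instance codes of constant rate and polylogarithmic locality.

We show that it does not, for linear codes whose alphabet and domain have the same characteristic $p$. In Section~\ref{sec:isolation}, we prove that for any small set of points and almost every exponent $d$, some combination of the monomials in the $p$-shadow of $d$ is nonzero at exactly one of the points. In Section~\ref{sec:rate}, we deduce the trade-off between rate and locality. If $Q$ is a growing power of $p$ and $(\log\log Q)^{\omega(1)}\le m\le Q$, then the largest rate at length $Q^m$ and locality at most $Q$ is
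$$
m^{-(1+o(1))m},
$$
and a rate of this form is attained by lifting a single parity-check (SPC) code. For fixed $p$ and $A>1$, locality $(\log n)^A$ limits the dimension to $n^{1-1/A+o(1)}$, and constant rate requires locality $n^{\Omega(1/\log\log n)}$. Then, in Section~\ref{sec:decoding}, we turn the same tool into a deterministic bounded distance decoder. For fixed $p$, it corrects $n^{\Omega(1/\log\log n)}$ errors with $O(n^3)$ field operations in every linear affine-invariant code of rate at most $1-1/\log n$.

The closest earlier result is due to Ben-Sasson and Sudan~\cite{BS}. They showed that a linear affine-invariant code of locality $w$ lies in an RM code of degree about $w$, and so has dimension at most $(\log n)^{w+O(1)}$. Bhattacharyya and Gopi~\cite{BG} proved similar bounds for non-linear codes that are locally correctable or testable with a constant number of queries. Holzbaur and Polyanskii~\cite{HP}, whose paper is our starting point, showed that for fixed $Q$ the lifted SPC code of length $Q^m$ has dimension $\Theta_Q(m^{Q-2})$. At the other extreme, testable codes with locality linear in $n$ were studied in~\cite{GSVW}. For fixed $p$, the method of~\cite{BS} gives nothing once $w$ exceeds a constant multiple of $\log n$, and we are not aware of a published bound that excludes constant rate at locality $(\log n)^2$.

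The bounded distance decoder of~\cite{HP} applies to lifted codes and calls a decoder of the base code. Ours needs neither a base code nor short checks, and its radius depends only on the length, the rate, and $p$. Our bounds on the locality at constant rate and on this radius both fall short of the known examples by a factor $O(\log\log\log n)$ in the exponent. We do not close this gap.

\section{Preliminaries}\label{sec:prelim}
We first fix the notation. Logarithms are to base $2$ unless stated otherwise, $H$ is the Shannon entropy, and $H_2$ is the binary entropy function. Let $[N]\coloneqq\{1,\ldots,N\}$ and $\bbZ_N\coloneqq\{0,\ldots,N-1\}$, regarded as sets of integers. Throughout, $n$, $q$, and $Q=p^\ell$ are powers of a prime $p$, and $\F$ is the smallest field containing $\F_n$ and $\F_q$. The base-$p$ digits of an integer $d\ge0$ are $d^{(0)},d^{(1)},\ldots$. We write $c\le_p d$, and say that $c$ is in the \emph{$p$-shadow} of $d$, if $c^{(j)}\le d^{(j)}$ for all $j$.

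A \emph{code} is an $\F_q$-linear space $\cF\subseteq\{\F_n\to\F_q\}$. Its \emph{rate} is $R(\cF)\coloneqq\dim(\cF)/n$, and its \emph{locality} is the smallest weight of a nonzero word in the dual code $\cF^\perp$ (infinite if there is none). The code is \emph{affine-invariant} if $f(ax+b)\in\cF$ for all $f\in\cF$, $a\in\F_n^*$, and $b\in\F_n$. In this case $\cF^\perp$ is affine-invariant as well. A code on a vector space $\F_Q^m$ that is invariant under all affine permutations meets this definition once $\F_Q^m$ is identified with $\F_{Q^m}$. In particular, all lifts of linear affine-invariant codes~\cite{GKS,HP} are covered.

\begin{definition}[Lifted SPC Code, \cite{GKS}]\label{def:spc}
The code $\cL_{Q,m}$ consists of the functions $\F_Q^m\to\F_q$ whose values sum to zero on every affine line. It has length $Q^m$ and locality at most $Q$.
\end{definition}

Let $\overline{\cF}$ be the $\F$-span of $\cF$, which has the same dimension as $\cF$, and let $\Deg(\cF)\coloneqq\{d\in\bbZ_n:\ x^d\in\overline{\cF}\}$. The next fact is classical, and we recall its proof.

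\begin{lemma}[cf.~\cite{KLP,KS}]\label{lem:degree}
If $\cF$ is affine-invariant, then $|\Deg(\cF)|=\dim(\cF)$, and $c\le_p d\in\Deg(\cF)$ implies $c\in\Deg(\cF)$.
\end{lemma}
\begin{proof}
Let $f=\sum_{d\in\bbZ_n}f_dx^d\in\overline{\cF}$ be nonzero. Write $f(x+b)=\sum_{i\in\bbZ_n}b^if^{[i]}(x)$. Interpolation in $b$ shows that every $f^{[i]}$ is in $\overline{\cF}$, and $i=\deg f$ gives $1\in\overline{\cF}$. For $0<d<n-1$ we have $f_dx^d=-\sum_{a\ne0}a^{-d}f(ax)\in\overline{\cF}$. Hence all terms of $f$ are in $\overline{\cF}$, and $\overline{\cF}$ is spanned by monomials. Finally, $(x^d)^{[d-c]}=\binom dc x^c$, and $\binom dc\neq0$ in $\F$ for $c\le_p d$ by Lucas' theorem.
\end{proof}

Let $S$ be a finite set and $V,W\subseteq\F^S$ be subspaces. The \emph{support} $\supp V$ is the union of the supports of the words of $V$, and $V|_U$ is the restriction of $V$ to $U\subseteq S$. The \emph{product} $VW$ is the span of all coordinatewise products $vw$ with $v\in V$ and $w\in W$. It commutes with restriction, and $\supp(VW)=\supp V\cap\supp W$. The empty product is the span of the all-one word $1$. The \emph{stabilizer} of $V$ is $\St(V)\coloneqq\{u\in\F^S:\ uV\subseteq V\}$. Note that $\St(V)\subseteq\St(VW)$. We use the following form of Kneser's theorem, due to Mirandola and Z\'emor.

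\begin{lemma}[{\cite[Theorem~3.3]{MZ}}]\label{lem:kneser}
For nonzero subspaces $V,W\subseteq\F^S$,
$$
\dim VW\ge\dim V+\dim W-\dim\St(VW).
$$
\end{lemma}

We also need Pl\"unnecke's inequality for products of spaces (cf.~\cite{Lec}). The proof is that of Petridis~\cite{Pet}, and we include it because $\F^S$ has zero divisors.

\begin{lemma}\label{lem:plunnecke}
Let $X,B\subseteq\F^S$ be subspaces with $X\ne0$ and $\dim XB\le K\dim X$. Then there is a nonzero subspace $Y\subseteq X$ with $\dim YB^i\le K^i\dim Y$ for all $i\ge1$.
\end{lemma}
\begin{proof}
Choose a nonzero $Y\subseteq X$ that minimizes $K'\coloneqq\dim YB/\dim Y$, so $K'\le K$. Let $C\subseteq\F^S$ be a subspace with basis $c_1,c_2,\ldots$, and put $C_j\coloneqq\Span\{c_1,\ldots,c_j\}$ and $Y_j\coloneqq\{y\in Y:\ c_jy\in YC_{j-1}\}$. Then
$$
\dim YC_j-\dim YC_{j-1}=\dim Y-\dim Y_j.
$$
Multiplication by $c_j$ maps $YB$ onto $YBC_j/YBC_{j-1}$ and sends $Y_jB$ to zero. By the choice of $Y$,
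\begin{align*}
\dim YBC_j-\dim YBC_{j-1}&\le\dim YB-\dim Y_jB\\
&\le K'(\dim Y-\dim Y_j).
\end{align*}
Summing over $j$ gives $\dim YBC\le K\dim YC$. Take $C=B^{i-1}$ and use induction on $i$.
\end{proof}

\section{Isolating a Point}\label{sec:isolation}
In this section we prove the statement on which all our results rest.

\begin{definition}\label{def:isolate}
For $d\in\bbZ_n$ and a nonempty set $S\subseteq\F_n$, let
$$
P_d(S)\coloneqq\Span\{x^c|_S:\ c\le_p d\}\subseteq\F^S.
$$
We say that $d$ \emph{isolates} $S$ if $P_d(S)$ contains a word of weight one.
\end{definition}

The goal is to show that a random $d$ isolates any given set of at most $Q$ points. We cut the digits of $d$ into blocks of length $\ell$, which makes $P_d(S)$ a product of independent random spaces. A block with all digits equal to $p-1$ would give all of $\F^S$. A few members of any large family of blocks nearly cover such a full block, so by Lemma~\ref{lem:plunnecke} they cannot all leave a sparse space almost unchanged. Hence a short group of random blocks produces a dense space, and Lemma~\ref{lem:kneser} adds up the densities of the groups.

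\begin{definition}\label{def:core}
The \emph{density} of a nonzero subspace $V\subseteq\F^S$ is
$$
\theta(V)\coloneqq\max_{0\ne X\subseteq V}\frac{\dim X}{|\supp X|},
$$
where $X$ ranges over subspaces. A maximizer is called a \emph{core} of $V$. The \emph{deficiency} of $V$ is $D(V)\coloneqq\log(1/\theta(V))$.
\end{definition}

This is the first slope of the Harder-Narasimhan filtration of a code~\cite{Ran}, up to normalization. We have $0\le D(V)\le\log|S|$, and $D(V)$ does not increase when $V$ grows. If $X$ is a core of $V$ and $U\subseteq\supp X$, then the words of $X$ that vanish on $U$ form a space of dimension at most $\theta(V)(|\supp X|-|U|)$. Therefore
\begin{equation}\label{eq:core}
\dim X|_U\ge\theta(V)\,|U|.
\end{equation}

In the next three lemmas $h\ge16$ is an integer and
$$
\kappa\coloneqq1-1/h-H_2(1/h)\in(0,1).
$$
The first is a covering statement related to Talagrand's control by several points~\cite{Tal}. It is proved by a coordinatewise coupling in the manner of Marton~\cite{Mar}.

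\begin{lemma}\label{lem:cover}
Let $\cA\subseteq\bbZ_Q$ have size $\alpha Q>0$. There exist $a_1,\ldots,a_h\in\cA$, not necessarily distinct, such that the numbers $\tau_j\coloneqq\max_i a_i^{(j)}$ satisfy
$$
\prod_{j\in\bbZ_\ell}\left\lceil\frac{p}{2\tau_j+1}\right\rceil\le\alpha^{-1/\kappa}.
$$
\end{lemma}
\begin{proof}
We generate random $a_1,\ldots,a_h$ digit by digit. Suppose the digits below position $j$ have been chosen. Let $\nu_i$ be the law of the $j$th digit of a uniform element of $\cA$, conditioned on its lower digits being those of $a_i$. Let $\tau$ be the largest element of $\bbZ_p$ with $\sum_i\nu_i([\tau,p-1])\ge1$.

Cover a circle of length one by $h$ arcs of lengths $\nu_i([\tau,p-1])$, and pick a uniform point on it. If the point lies in arc $i$, draw $a_i^{(j)}$ from $\nu_i$ conditioned on being at least $\tau$. Otherwise draw it from $\nu_i$ conditioned on being less than $\tau$. Then $\tau_j\ge\tau$. Given all earlier choices, $a_i^{(j)}$ has law $\nu_i$, so each $a_i$ ends up uniform on $\cA$.

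We claim that
\begin{equation}\label{eq:digit}
\kappa\log\left\lceil\frac{p}{2\tau+1}\right\rceil\le\log p-\frac1h\sum_{i\in[h]}H(\nu_i).
\end{equation}
Let $k\coloneqq\lceil p/(2\tau+1)\rceil$. The case $k=1$ is clear. If $k\ge2$, then
$$
p\ge(k-1)(2\tau+1)+1\ge k(\tau+1),
$$
so $y\coloneqq\log\frac{p}{\tau+1}\ge\log k\ge1$. By the maximality of $\tau$, the average $\bar\nu$ of the $\nu_i$ has mass $\eta<1/h$ above $\tau$. Thus
$$
H(\bar\nu)\le H_2(\eta)+(1-\eta)\log(\tau+1)+\eta\log p,
$$
and $\log p-H(\bar\nu)\ge(1-\eta)y-H_2(\eta)\ge\kappa y$. Concavity of the entropy now gives~\eqref{eq:digit}.

Inequality~\eqref{eq:digit} remains true with $\tau_j$ in place of $\tau$. Sum it over $j$ and take expectations. By the chain rule the right-hand side becomes $\log Q-\log|\cA|=\log(1/\alpha)$. Hence some outcome has the required property.
\end{proof}

For $u\in\F^S$ and $a\in\bbZ_Q$, define $B_a(u)\coloneqq\Span\{u^c:\ c\le_p a\}$. This space always contains $1$.

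\begin{lemma}\label{lem:block}
Let $1\le|S|\le Q$, let $u\in\F^S$ have distinct coordinates, and let $V\subseteq\F^S$ be a nonzero subspace of deficiency $D$. For uniform $a\in\bbZ_Q$,
$$
\Pr\left\{D(VB_a(u))>\left(1-\tfrac1{2h^3}\right)D\right\}\le2^{-\kappa(1-1/h)D}.
$$
\end{lemma}
\begin{proof}
Let $\cA$ be the set of $a$ for which the event occurs. We may assume $|\cA|=\alpha Q>0$. Let $X$ be a core of $V$ and $\gamma\coloneqq D/(2h^3)$. The space $XB_a(u)\subseteq VB_a(u)$ contains $X$ and has the same support, so
$$
\dim XB_a(u)<2^\gamma\dim X\quad\text{for }a\in\cA.
$$
Take $a_1,\ldots,a_h$ and $\tau_j$ from Lemma~\ref{lem:cover}, and put $B\coloneqq\sum_iB_{a_i}(u)$. Then
$$
\dim XB\le\big(1+h(2^\gamma-1)\big)\dim X\le2^{h\gamma}\dim X.
$$
By Lemma~\ref{lem:plunnecke}, some nonzero $Y\subseteq X$ satisfies
\begin{equation}\label{eq:growth}
\dim YB^{2h}\le2^{2h^2\gamma}\dim Y=2^{D/h}\dim Y.
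\end{equation}

Assign each position $j$ to an index $i$ with $a_i^{(j)}=\tau_j$. If $c\in\bbZ_Q$ has $c^{(j)}\le\tau_j$ for all $j$, then this assignment writes $u^c$ as a product with one factor from each $B_{a_i}(u)$, so $u^c\in B^h$. Consequently, $u^c\in B^{2h}$ whenever $c^{(j)}\le2\tau_j$ for all $j$.

Let $W$ be spanned by the $u^c$, $c\in\bbZ_Q$, for which every digit $c^{(j)}$ is a multiple of $2\tau_j+1$. Lemma~\ref{lem:cover} gives $\dim W\le\alpha^{-1/\kappa}$. Division with remainder in each digit shows that $B^{2h}W$ contains $u^c$ for all $c\in\bbZ_Q$. These words span $\F^S$, since $u$ has distinct coordinates and $|S|\le Q$. Hence $YB^{2h}W$ consists of all words supported in $\supp Y$. As $Y\subseteq V$, we obtain from~\eqref{eq:growth} that
$$
2^D\le\frac{|\supp Y|}{\dim Y}\le\frac{\dim YB^{2h}\cdot\dim W}{\dim Y}\le2^{D/h}\alpha^{-1/\kappa}.
$$
Solving for $\alpha$ completes the proof.
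\end{proof}

\begin{lemma}\label{lem:group}
Let $Q\ge4$ and $1\le|S|\le Q$. Put
$$
N\coloneqq\lceil2h^3\log\log Q\rceil,\quad g\coloneqq hN,\quad\sigma\coloneqq\kappa(1-1/h)^2.
$$
Let each of $u_1,\ldots,u_g\in\F^S$ have distinct coordinates, and let $a_1,\ldots,a_g$ be independent and uniform on $\bbZ_Q$. Then, for all $y>0$,
$$
\Pr\left\{\theta\big(B_{a_1}(u_1)\cdots B_{a_g}(u_g)\big)\le y\right\}\le(2y^\sigma)^g.
$$
\end{lemma}
\begin{proof}
The bound is trivial for $y>1/2$, so let $t\coloneqq\log(1/y)\ge1$. Let $D_i$ be the deficiency of the product of the first $i$ spaces. Then $\log Q\ge D_0\ge\cdots\ge D_g$. Call step $i$ \emph{slow} if $D_{i-1}\ge t$ and $D_i>(1-\frac1{2h^3})D_{i-1}$. By Lemma~\ref{lem:block}, given $a_1,\ldots,a_{i-1}$, this has probability at most $2^{-\kappa(1-1/h)t}$.

Suppose $D_g\ge t$. Then every step that is not slow multiplies the deficiency by at most $1-\frac1{2h^3}$. Since
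$$
\left(1-\tfrac1{2h^3}\right)^N\log Q\le e^{-\log\log Q}\log Q<1\le t,
$$
at least $g-N=(1-1/h)g$ steps are slow. A union bound over the at most $2^g$ sets of $g-N$ steps gives $\Pr\{D_g\ge t\}\le2^g2^{-\sigma gt}$.
\end{proof}

\begin{definition}\label{def:beta}
A pair $(m,Q)$, with $m$ an integer and $Q\ge4$ a power of $p$, is \emph{admissible} if $2\log\log Q\le m\le Q$. For such a pair, define
$$
z\coloneqq\frac{m}{\log\log Q},\qquad\beta(m,Q)\coloneqq\left(\frac{400\lceil\log z\rceil^7}{z}\right)^m.
$$
\end{definition}

We can now combine the groups.

\begin{theorem}\label{th:isolation}
Let $(m,Q)$ be admissible and $n\ge Q^m$. For every $S\subseteq\F_n$ with $1\le|S|\le Q$, the fraction of $d\in\bbZ_{Q^m}$ that do not isolate $S$ is at most $\beta(m,Q)$.
\end{theorem}
\begin{proof}
Put $h\coloneqq\lceil\log z\rceil$. We may assume $z>400h^7$, as otherwise $\beta(m,Q)\ge1$. Then $h\ge9$, so $z>400\cdot9^7$ and $h\ge16$. Take $g$ and $\sigma$ from Lemma~\ref{lem:group} and let $r\coloneqq\lfloor m/g\rfloor$. Since $\log\log Q\le g\le3h^4\log\log Q$, we have $m/g\ge z/(3h^4)\ge h$, and thus
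\begin{equation}\label{eq:r}
\frac{z}{6h^4}\le r\le z\le2^h,\qquad\left(1-\frac1h\right)m\le gr\le m.
\end{equation}

\emph{Step 1: A sequence of cores.} Write $d'\in\bbZ_{Q^m}$ as $\sum_{j\in\bbZ_m}a_jQ^j$ with $a_j\in\bbZ_Q$. The word $u_j\coloneqq x^{Q^j}|_S$ has distinct coordinates, and $P_{d'}(S)=\prod_jB_{a_j}(u_j)$. For $i\in[r]$, let $G_i$ be the product of the factors with $(i-1)g\le j<ig$.

Set $S_0\coloneqq S$. For $i=1,\ldots,r$, let $X_i$ be a core of $G_i|_{S_{i-1}}$, chosen by a fixed rule, and put
$$
S_i\coloneqq\supp X_i\subseteq S_{i-1},\qquad\theta_i\coloneqq\theta(G_i|_{S_{i-1}}).
$$
We extend the words of $X_i$ by zeros to $S$. Each of them agrees on $S_{i-1}$ with a word of $G_i$, and the words of $X_1\cdots X_{i-1}$ vanish outside $S_{i-1}$. By induction,
\begin{equation}\label{eq:contain}
X_1\cdots X_r\subseteq G_1\cdots G_r\subseteq P_{d'}(S).
\end{equation}
Let $\cE$ be the set of $d'$ for which $\theta_1+\cdots+\theta_r<1$.

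\emph{Step 2: The set $\cE$ is small.} Let $d'$ be uniform. The set $S_{i-1}$ depends only on the first $i-1$ groups of blocks. Conditioned on these, Lemma~\ref{lem:group} gives $\theta_i\le y$ with probability at most $(2y^\sigma)^g$.

For $d'\in\cE$, the positive integers $k_i\coloneqq\lceil r\theta_i\rceil$ have sum at most $2r$. There are $\binom{2r}{r}\le4^r$ such tuples, and each satisfies $\prod_i(k_i/r)\le(2/r)^r$ by the inequality of arithmetic and geometric means. Hence
$$
|\cE|/Q^m\le4^r2^{gr}(2/r)^{\sigma gr}\le16^mr^{-\sigma gr}.
$$
Using~\eqref{eq:r}, $H_2(1/h)\le\log(eh)/h$, and $h\ge16$, we get
$$
\frac{\sigma gr}{m}\ge\kappa\left(1-\frac1h\right)^3\ge\kappa-\frac3h\ge1-\frac{3\log h}{h}.
$$
Since $r\le2^h$, it follows that $r^{-\sigma gr}\le(h^3/r)^m$, and
\begin{equation}\label{eq:E}
|\cE|/Q^m\le(96h^7/z)^m.
\end{equation}

\emph{Step 3: Exponents that do not isolate $S$.} Suppose that $d\in\bbZ_{Q^m}$ does not isolate $S$ and has base-$p$ digit sum at least $r$. Choose $d''\le_p d$ with digit sum $r$, and let $d'\coloneqq d-d''$. We show that $d'\in\cE$.

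We have $P_d(S)=P_{d'}(S)\,T_1\cdots T_r$, where each $T_i$ is spanned by $1$ and $x^{p^j}|_S$ for some $j$. With the cores belonging to $d'$, define
$$
Z\coloneqq X_1\cdots X_r\,T_1\cdots T_r.
$$
This space has support $S_r$, and it lies in $P_d(S)$ by~\eqref{eq:contain}. It has no word of weight one, so $Z|_{S_r}\ne\F^{S_r}$.

Let $U\subseteq S_r$ be minimal with $Z|_U\ne\F^U$. As $\supp Z=S_r$, we have $|U|\ge2$, and so $\dim T_i|_U=2$. By minimality, every nonzero word orthogonal to $Z|_U$ has support $U$. The dual of $Z|_U$ is therefore spanned by a single word $\mu$ with support $U$, and $\dim Z|_U=|U|-1$. If $u\in\St(Z|_U)$, then $u\mu$ is orthogonal to $Z|_U$, which forces $u$ to be constant. Thus every partial product of the $2r$ factors of $Z|_U$ is nonzero and has a one-dimensional stabilizer. Repeated use of Lemma~\ref{lem:kneser}, followed by~\eqref{eq:core}, yields
\begin{align*}
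|U|-2&\ge\sum_{i\in[r]}(\dim X_i|_U-1)+\sum_{i\in[r]}(\dim T_i|_U-1)\\
&=\sum_{i\in[r]}\dim X_i|_U\ge|U|\sum_{i\in[r]}\theta_i.
\end{align*}
So $d'\in\cE$.

\emph{Step 4: Counting.} Every $d$ that does not isolate $S$ is thus a sum $d'+d''$, where $d'\in\cE\cup\{0\}$ and $d''\in\bbZ_{Q^m}$ has digit sum at most $r$. Since $m\le2gr$, $\ell\le\log Q\le2^g$, and $g\ge16$, the number of such $d''$ is at most
$$
\binom{m\ell+r}{r}\le\big(e(2g\ell+1)\big)^r\le(9g2^g)^r\le4^{gr}\le4^m.
$$
By~\eqref{eq:E} and $Q\ge m\ge z$, the fraction in question is at most
$$
4^m\big((96h^7/z)^m+z^{-m}\big)\le(388h^7/z)^m\le\beta(m,Q).
$$
This proves the theorem.
\end{proof}

\begin{remark}
The numbers $400$ and $7$ have not been optimized. The bound is nontrivial only for very large $z$ and should be read asymptotically.
\end{remark}

\section{Rate of Codes with Locality}\label{sec:rate}
In this section we bound the rate of an arbitrary linear affine-invariant code in terms of its locality and compare the result with the lifted SPC codes. No assumption is made on the minimum distance.

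\begin{theorem}\label{th:rate}
Let $\cF\subseteq\{\F_n\to\F_q\}$ be a linear affine-invariant code, where $n$ and $q$ are powers of $p$.
\begin{enumerate}[leftmargin=*]
\item \textbf{General trade-off:} If $(m,Q)$ is admissible, $n\ge Q^m$, and $\cF$ has locality at most $Q$, then
$$
R(\cF)\le\beta(m,Q).
$$
If $Q\to\infty$ and $(\log\log Q)^{\omega(1)}\le m\le Q$, then the largest rate of such a code of length $Q^m$ is $m^{-(1+o(1))m}$.
\item \textbf{Polylogarithmic locality:} Fix $p$ and $A>1$. If $\cF$ has locality at most $(\log n)^A$, then
$$
\dim(\cF)\le n^{1-1/A+o(1)}.
$$
For infinitely many $n$, a lifted SPC code of locality at most $(\log n)^A$ has dimension at least $\frac12n^{1-1/A}$.
\item \textbf{Constant rate:} There is an absolute constant $c_0>0$ such that, for fixed $p$ and large $n$, the condition $R(\cF)\ge1/\log n$ implies that $\cF$ has locality at least
$$
n^{c_0/\log\log n}.
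$$
For infinitely many $n$, a lifted SPC code has rate $1-o(1)$ and locality at most $n^{(1+o(1))\log\log\log n/\log\log n}$.
\end{enumerate}
\end{theorem}
\begin{proof}
1) Let $\mu\in\cF^\perp$ be nonzero with support $S$ of size at most $Q$. Let $d\in\Deg(\cF)$, and let $\bar d\le_p d$ be its remainder modulo $Q^m$. By Lemma~\ref{lem:degree}, $P_{\bar d}(S)\subseteq\overline{\cF}|_S$. This space is orthogonal to $\mu|_S$, which has no zero coordinate, so $\bar d$ does not isolate $S$. Every remainder comes from exactly $n/Q^m$ elements of $\bbZ_n$. Theorem~\ref{th:isolation} therefore gives $\dim(\cF)=|\Deg(\cF)|\le\beta(m,Q)\,n$.

In the stated range $z=m^{1-o(1)}$, so $\beta(m,Q)=m^{-(1-o(1))m}$. The matching lower bound is $R(\cL_{Q,m})\ge1/(2\,m!)$, see Lemma~\ref{lem:spc} below.

2) Let $Q$ be the smallest power of $p$ with $Q\ge(\log n)^A$, and let $m\coloneqq\lfloor\log n/\log Q\rfloor$. For large $n$ this pair is admissible, and
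$$
m=\frac{(1+o(1))\log n}{A\log\log n},\qquad\log z=(1+o(1))\log\log n.
$$
Hence $\beta(m,Q)=z^{-(1-o(1))m}=n^{-1/A+o(1)}$.

Conversely, for a large power $Q$ of $p$ take $m\coloneqq\lceil Q^{1/A}/\log Q\rceil$ and $n\coloneqq Q^m$. Then $Q\le(\log n)^A$ and $m\le Q^{1/A}$, so $R(\cL_{Q,m})\ge\frac12m^{-m}\ge\frac12n^{-1/A}$.

3) Fix $z_0\ge2$ such that $400\lceil\log z\rceil^7\le z/2$ for all $z\ge z_0$, and put $c_0\coloneqq1/(3z_0)$. Let $m\coloneqq\lceil z_0\log\log n\rceil$, and let $Q$ be the largest power of $p$ with $Q^{2m}\le n$. Then $Q>n^{1/(2m)}/p$. For large $n$ the pair is admissible with $z\ge z_0$, and
\begin{equation}\label{eq:constant}
\beta(m,Q)\le2^{-m}<\frac1{2\log n},\quad Q-1\ge n^{c_0/\log\log n}.
\end{equation}
By part 1), the locality of $\cF$ exceeds $Q$.

Conversely, let $m\to\infty$, $b\coloneqq\lceil\log_pm\rceil$, $\ell\coloneqq bm\,p^{bm}$, and $Q\coloneqq p^\ell$. Lemma~\ref{lem:spc} gives $R(\cL_{Q,m})\ge1-e^{-m}$. The length $n=Q^m$ satisfies $\log\log n=(1+o(1))\,m\log m$, so $Q=n^{1/m}$ has the stated size.
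\end{proof}

The estimates for lifted codes used above are standard, and the argument follows~\cite{GKS}.

\begin{lemma}\label{lem:spc}
For $m\ge2$ and $b\coloneqq\lceil\log_pm\rceil$,
$$
R(\cL_{Q,m})\ge\max\left\{\frac1{2\,m!},\ 1-\left(1-p^{-bm}\right)^{\lfloor\ell/b\rfloor}\right\}.
$$
\end{lemma}
\begin{proof}
The code has a parity-check matrix with entries $0$ and $1$, whose rank is the same over all fields of characteristic $p$. We may thus assume $q=Q$ and count the monomials $x_1^{d_1}\cdots x_m^{d_m}$, $d_i\in\bbZ_Q$, that belong to the code. A univariate polynomial of degree at most $Q-2$ sums to zero over $\F_Q$. So the code contains all monomials of total degree at most $Q-2$, and there are $\binom{Q-2+m}{m}\ge Q^m/(2\,m!)$ of them.

Next, suppose that all $d_i$ vanish in a common window of $b$ consecutive digit positions. Raising a function to the $p$th power does not affect membership in the code, and it rotates the digits of all $d_i$. After the window is rotated to the top, the total degree is at most $m(Q/p^b-1)\le Q-2$. Hence the monomial is in the code. For uniform exponents, each of $\lfloor\ell/b\rfloor$ disjoint windows vanishes independently with probability $p^{-bm}$.
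\end{proof}

\begin{remark}
Theorem~\ref{th:rate} also limits two kinds of algorithms.
\begin{enumerate}[leftmargin=*]
\item If the locality exceeds $w$, then any $w$ symbols of a uniform codeword are independent and uniform. No tester with $w$ queries can then distinguish it from a uniform word, and no $w-1$ symbols carry information about another symbol.
\item At a fixed noise level, the analysis of the high-error decoder for $\cL_{Q,m}$ in~\cite{HP} uses $2^{\Theta(Q)}$ lines through a point, which requires $Q=O(\log n)$. For fixed $p$, part 1) with $Q=\Theta(\log n)$ and $m=\lfloor\log n/\log Q\rfloor$ shows that every linear affine-invariant code of locality $O(\log n)$ has dimension at most $Q^{m+1}\beta(m,Q)=n^{O(\log\log\log n/\log\log n)}$.
\end{enumerate}
\end{remark}

\section{Bounded Distance Decoding}\label{sec:decoding}
Applied to $\cF^\perp$, Theorem~\ref{th:rate} bounds the minimum distance of $\cF$ from below in terms of its redundancy. In this section we give an algorithmic counterpart. The lower digits of the exponents in $\Deg(\cF^\perp)$ serve to isolate one error, and the upper digits identify its position. The test for a position is of the kind used with error-locating pairs~\cite{DK} and for RM codes in~\cite{SSV}. Theorem~\ref{th:isolation} guarantees that a suitable pair is available for every error pattern.

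\begin{theorem}\label{th:decoder}
Let $(m,Q)$ be admissible, $n\ge Q^{2m}$, and let $\cF\subseteq\{\F_n\to\F_q\}$ be a linear affine-invariant code with
$$
R(\cF)<1-2\beta(m,Q).
$$
Then a deterministic decoder, given a generator matrix, recovers $\cF$ from any $Q-1$ errors with $O(n^3)$ operations in $\F$.

In particular, for fixed $p$ and large $n$, every linear affine-invariant code of rate at most $1-1/\log n$ can be decoded from $n^{c_0/\log\log n}$ errors with this number of operations.
\end{theorem}
\begin{proof}
Write $\beta\coloneqq\beta(m,Q)$, $M\coloneqq Q^m$, and $\Delta\coloneqq\Deg(\cF^\perp)$. By Lemma~\ref{lem:degree}, $|\Delta|>2\beta n$ and $\Delta$ is closed under taking remainders modulo $M^2$. Hence $|\Delta\cap\bbZ_{M^2}|>2\beta M^2$. For $a\in\bbZ_M$, the set
$$
\Delta_a\coloneqq\{b\in\bbZ_M:\ a+Mb\in\Delta\}
$$
is closed under taking $p$-shadows. Call $a$ \emph{heavy} if $|\Delta_a|>\beta M$. The other values of $a$ account for at most $\beta M^2$ elements of $\Delta\cap\bbZ_{M^2}$, so more than $\beta M$ values are heavy. For heavy $a$ and $y\in\F_n$, define the vector
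$$
\psi_a(y)\coloneqq\big(y^{Mb}\big)_{b\in\Delta_a}.
$$

We claim that the vectors $\psi_a(y)$ at any $Q$ or fewer distinct points are linearly independent. Suppose a nontrivial dependency has support $S$ with $|S|\le Q$. Since $y\mapsto y^M$ is injective, $S'\coloneqq\{y^M:\ y\in S\}$ has the same size, and by Theorem~\ref{th:isolation} some $b\in\Delta_a$ isolates $S'$. The $p$-shadow of $b$ lies in $\Delta_a$. So some linear functional is nonzero on exactly one of the vectors $\psi_a(y)$, $y\in S$, which is a contradiction.

Let $v=f+\xi$ be received, where $f\in\cF$ and $\xi$ has support $E$ with $|E|\le Q-1$. For heavy $a$, $c\le_p a$, and $b\in\Delta_a$, we have $c+Mb\in\Delta$. Therefore
\begin{equation}\label{eq:syndrome}
s_{a,c}\coloneqq\sum_{y\in\F_n}v(y)y^c\psi_a(y)=\sum_{y\in E}\xi(y)y^c\psi_a(y).
\end{equation}
The decoder starts with $\Lambda=\emptyset$. As long as there are a heavy $a$ and a point $y\notin\Lambda$ with
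\begin{equation}\label{eq:test}
\psi_a(y)\in\Span\big(\{s_{a,c}:\ c\le_p a\}\cup\psi_a(\Lambda)\big),
\end{equation}
it adds one such $y$ to $\Lambda$.

Suppose $\Lambda\subseteq E$. By~\eqref{eq:syndrome}, the span in~\eqref{eq:test} lies in the span of $\psi_a(E)$. As $|E\cup\{y\}|\le Q$, the claim shows that only points $y\in E$ pass the test. Thus $\Lambda\subseteq E$ holds throughout.

Now suppose $\Lambda\ne E$. More than $\beta M$ values are heavy, so by Theorem~\ref{th:isolation} some heavy $a$ isolates $E\setminus\Lambda$. Let $\sum_{c\le_pa}\lambda_cx^c$ be nonzero at exactly one point $y$ of $E\setminus\Lambda$. Then $\sum_c\lambda_cs_{a,c}$ is a nonzero multiple of $\psi_a(y)$ plus a combination of $\psi_a(\Lambda)$, and $y$ passes the test. Hence the loop ends with $\Lambda=E$. The error values are then the unique solution of~\eqref{eq:syndrome} for $c=0$ and any heavy $a$.

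For the running time, the set $\Delta$ is found with $O(n^3)$ operations by testing each monomial against the generator matrix. The entries of all $s_{a,c}$ are inner products of $v$ with monomials and take $O(n^2)$ operations. There are at most $Q\le\sqrt n$ rounds and at most $M\le\sqrt n$ heavy values. For each round and each heavy $a$, Gaussian elimination on at most $M+Q$ vectors of length at most $M$ decides~\eqref{eq:test} for all $y$ with $O(nM^2)=O(n^2)$ operations. The total is $O(n^3)$.

The last statement follows by choosing $m$ and $Q$ as in~\eqref{eq:constant}.
\end{proof}

\begin{remark}
The duals of the lifted SPC codes in part 3) of Theorem~\ref{th:rate} are affine-invariant, have rate $o(1)$, and contain words of weight $n^{(1+o(1))\log\log\log n/\log\log n}$. So, as a guarantee for all linear affine-invariant codes of rate at most a given constant, the exponent in Theorem~\ref{th:decoder} can be improved by at most a factor $O(\log\log\log n)$. For a particular code, half the minimum distance may of course be much larger.
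\end{remark}

\end{document}
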